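\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\para}[1]{\smallskip\noindent\textbf{#1}\ }

\title{Submodularity Gaps for Network Design Problems:\\ Two Short Arguments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The cost of an optimal Steiner tree is not a submodular function of the set of
terminals. How far from submodular can it be? B\"ohm, Byrka, Lewandowski and
Marcinkowski proved that in metric spaces with $n$ points the answer is a
factor of $\Theta(\log n)$.

We give a short, self-contained proof of both halves of their theorem. For the
lower bound, we repeatedly split a diamond graph in two and keep the more
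expensive half, which takes one submodular inequality per level. For the upper
bound, we replace random tree embeddings by an explicit formula, which achieves
the factor $2(1+\ln n)$. The halving argument also gives their lower bound for
Uncapacitated Facility Location.
\end{abstract}

\section{Introduction}

Fix a metric space and let the set of requests to be served vary. The optimal
cost of a problem such as Steiner Tree (ST) or Uncapacitated Facility Location
(UFL) then becomes a set function. B\"ohm, Byrka, Lewandowski and
Marcinkowski~\cite{bblm} studied how well such functions can be approximated by
submodular ones, and their main theorem gives the exact order of the answer for
Steiner Tree. In this paper we prove that theorem again, directly from the
definitions.

\subsection{Motivation}

Several problems in which requests are served in groups admit
$O(\log\log n)$-approximations when the cost of a group is
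submodular~\cite{abbasi,bosman}. For Submodular Facility Location this factor
is now known to be optimal in the value-oracle model~\cite{enn}. To use such
algorithms with network costs, one would substitute a submodular function for
the true cost. The submodularity gap is the price of this substitution, so it
is useful to have both a transparent reason why the price is logarithmic and
a concrete function that attains it.

\subsection{Formal statement}

We use the definitions of~\cite{bblm}.

\para{Steiner Tree.} Let $(X,d)$ be a finite metric space with a root $r$. For
a set of terminals $S\subseteq X$, the cost $c(S)$ is the least total length of
a tree on points of $X$ that contains $S\cup\{r\}$.

\para{Uncapacitated Facility Location.} Here the metric space contains
facilities with opening costs and a set $V$ of potential clients, several of
which may share a location. For $S\subseteq V$, the cost $c(S)$ is the minimum,
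over all sets of open facilities, of the total opening cost plus the sum of the
distances from the clients in $S$ to their nearest open facilities.

\para{Submodularity gap.} A set function $f$ is \emph{submodular} if
\begin{equation}\label{eq:submod}
 f(A)+f(B)\ge f(A\cup B)+f(A\cap B)\qquad\text{for all }A,B.
\end{equation}
Equivalently, the marginal value $f(S\cup\{v\})-f(S)$ of an element
$v\notin S$ never increases as $S$ grows. The \emph{submodularity gap} of $c$
is the least $\lambda$ such that $c\le f\le\lambda c$ for some submodular $f$,
which need not be monotone. We write $SG(ST)$ for the supremum of the gap over
spaces with at most $n$ points, and $SG(UFL)$ for the supremum over instances
with at most $n$ potential clients. Finally, $H_n=\sum_{i=1}^n 1/i\le 1+\ln n$.

\subsection{Relation with cost sharing and tree embeddings}

Steiner Tree resembles a submodular cost in that it has a cross-monotone cost
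sharing scheme which loses only a constant factor~\cite{jv}. Roughgarden and
Sundararajan~\cite{rs} nevertheless separated the two kinds of costs by the
efficiency of the resulting mechanisms. Their graphs are diamonds with very
many parallel branches, and are too large to yield a gap logarithmic in the
number of points.

The lower bound of B\"ohm et al.~\cite{bblm} uses the ordinary diamond graphs
of Imase and Waxman~\cite{iw}. Their proof first averages $f$ over the
automorphisms of the graph. It then builds level $j$ of the graph from $2^j$
paths, applying~\eqref{eq:submod} to each of them. The result is a recurrence
in which every term depends on all the earlier ones, and a separate inductive
lemma solves it.

The upper bound was noted by Gupta, Nagarajan and Ravi~\cite[Section~6]{gnr}
and is also proved in~\cite{bblm}. Both papers observe that $c$ is submodular
on a tree, and then invoke the theorem of Fakcharoenphol, Rao and
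Talwar~\cite{frt} on embedding a metric into a random tree. The logarithm comes
from that theorem, whose proof constructs a random hierarchy of partitions.

\subsection{Our results}

We prove the main theorem of~\cite{bblm} with explicit constants.

\begin{theorem}\label{thm:st}
For every $n\ge2$ we have $\frac16\log_2 n\le SG(ST)\le 2H_n$. In particular,
$SG(ST)=\Theta(\log n)$.
\end{theorem}

The shortest tour through $S\cup\{r\}$ has length between $c(S)$ and $2c(S)$.
So, as in~\cite{bblm}, we get:

\begin{corollary}
Subset TSP has submodularity gap $\Theta(\log n)$.
\end{corollary}

The lemma behind our lower bound also recovers the second lower bound
of~\cite{bblm}.

\begin{theorem}\label{thm:ufl}
$SG(UFL)=\Omega(\log n/\log\log n)$.
\end{theorem}

For the lower bounds we keep the instances of~\cite{bblm}, up to the choice of
parameters, as well as the cheap and expensive request sets identified there.
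What changes is the way these sets are compared. We start from the whole graph
and discard half of it in each step until one path remains. The inequalities
telescope, so there is no symmetrization and no recurrence to solve. This is a
form of uncrossing, and the resulting lemma could also be derived from the
convexity of the Lov\'asz extension~\cite{lovasz}. Our proof does not need that
theorem.

For the upper bound we write down a function whose marginal values are, within
a logarithmic factor, distances to the nearest terminal. It involves no
embedding, no hierarchy and no random choice. The harmonic sum in its analysis
is borrowed from Calinescu, Karloff and Rabani~\cite{ckr} and from~\cite{frt}.
They assign each point to the first element of its ball in a random order, and
we retain only the distribution of that element, much as Lee and Naor~\cite{ln}
pass from random partitions to partitions of unity. The ratio
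$|A\triangle B|/|A\cup B|$ that appears below is the Jaccard distance, whose
connection with random orders is familiar from Broder~\cite{broder}. None of
these results is used in the proofs.

\section{Submodularity Gap for Steiner Tree}\label{sec:st}

We construct the diamond graphs together with a labelling by binary strings.
The graph $D_0$ is one edge of length $1$, with the root $r$ as an endpoint.
The edge and both endpoints have the empty label. To obtain $D_{j+1}$ from
$D_j$, replace each edge by two parallel paths, each made of two edges of half
the length. If the old edge had label $w$, then the midpoint and the edges of
one path get label $w0$, and those of the other path get label $w1$. Old
vertices keep their labels. Our space is $D_k$ with its shortest-path metric.

\para{Notation.} Whenever the elements of a finite set $V$ are labelled by
binary strings of length at most $k$, we put, for $0\le j\le k$ and
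$s\in\{0,1\}^k$,
\begin{align*}
 V_j&=\{v\in V:\text{the label of $v$ has length at most $j$}\},\\
 P_s&=\{v\in V:\text{the label of $v$ is a prefix of $s$}\}.
\end{align*}
In this section $V$ is the vertex set of $D_k$, so $V_j$ is the vertex set of
$D_j$. The sets $P_s$ are cheap, while the sets $V_j$ are expensive.

\begin{lemma}\label{lem:costs}
In $D_k$ we have $c(P_s)\le1$ for all $s$, and $c(V_j)\ge\frac23\cdot2^j$ for
all $j$.
\end{lemma}

\begin{proof}
By induction on $k$, the edges labelled $s$ form a path of length $1$ that
starts at $r$ and has vertex set $P_s$. This gives the first bound.

Each edge $uv$ of $D_j$ has become a block of $D_k$ that meets the other blocks
only in $u$ and $v$, and crossing this block from $u$ to $v$ costs $2^{-j}$. A
Steiner tree for $V_j$, with its edges expanded into shortest paths, must cross
at least $|V_j|-1$ blocks, because the corresponding edges of $D_j$ have to
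connect $V_j$. Since $D_i$ has $4^i$ edges and each of them creates two
vertices,
\[
 c(V_j)\ge 2^{-j}\bigl(|V_j|-1\bigr)
 =2^{-j}\Bigl(1+2\sum_{i<j}4^i\Bigr)\ge\tfrac23\cdot2^j. \qedhere
\]
\end{proof}

\subsection{Estimating the bound}

A subdivided copy of $D_j$ is the union of two subdivided copies of $D_{j-1}$
that intersect in $V_{j-1}$. By submodularity, the two halves together have to
pay for the whole graph and also for this expensive intersection. We state the
argument in terms of labels, so that it can be reused in Section~\ref{sec:ufl}.

\begin{lemma}[Halving]\label{lem:halving}
Let $V$ be labelled by binary strings of length at most $k$, and let
$f\colon2^V\to\Real$ be submodular with $f(V_j)\ge a\,2^j$ for $0\le j\le k$.
Then $f(P_s)\ge a\,(k+2)/2$ for some $s\in\{0,1\}^k$.
\end{lemma}

\begin{proof}
Start with $W_k=V$ and choose the bits of $s$ in the order $j=k,\dots,1$. In
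step $j$, for $b\in\{0,1\}$, let $W_j^b$ consist of the elements of $W_j$ whose
$j$-th bit is either $b$ or absent. Let $s_j$ be a bit $b$ that maximizes
$f(W_j^b)$, and put $W_{j-1}=W_j^{s_j}$.

The union of $W_j^0$ and $W_j^1$ is $W_j$. Their intersection is $V_{j-1}$,
since the earlier steps removed only elements with more than $j$ bits.
Hence~\eqref{eq:submod} gives $2f(W_{j-1})\ge f(W_j)+f(V_{j-1})$, and dividing
by $2^j$ we get
\[
 \frac{f(W_{j-1})}{2^{j-1}}\ \ge\ \frac{f(W_j)}{2^j}+\frac a2 .
\]
As $f(W_k)/2^k\ge a$, it follows that $f(W_0)\ge a+ka/2$. The surviving
elements are those whose bits all agree with $s$, so $W_0=P_s$.
\end{proof}

Now let $f$ be submodular with $c\le f\le\lambda c$ on $D_k$. By
Lemma~\ref{lem:costs}, we can apply Lemma~\ref{lem:halving} with $a=2/3$, and
the resulting string $s$ satisfies
\[
 \lambda\ \ge\ \lambda\,c(P_s)\ \ge\ f(P_s)\ \ge\ \frac{k+2}{3}.
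\]
Given $n\ge2$, take $k=\lfloor\log_4n\rfloor$. Then $D_k$ has
$(2\cdot4^k+4)/3\le n$ vertices, and $(k+2)/3\ge\frac16\log_2n$. This proves
the lower bound of Theorem~\ref{thm:st}.

\section{Realising a $2H_n$ submodular approximation for Steiner Tree}
\label{sec:upper}

Let $(X,d)$ be any metric space with $n$ points and root $r$. For $t\ge0$, let
$\mu_{v,t}$ be the uniform probability distribution on the ball
$B_t(v)=\{x\in X: d(v,x)\le t\}$. Define
\begin{equation}\label{eq:g}
 g(S)=\int_0^\infty\Bigl(\,\sum_{x\in X}\
        \max_{u\in S\cup\{r\}}\mu_{u,t}(x)\;-\;1\Bigr)\,dt .
\end{equation}
The sum is a fractional count of the balls around the terminals and the root:
disjoint balls count once each, and identical balls count once in total. The
integrand is a step function of $t$ that vanishes once $t$ reaches the diameter
of $X$, so $g$ is finite.

We have $g(\emptyset)=0$ and, with $z^+=\max\{z,0\}$,
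\begin{equation}\label{eq:marginal}
 g(S\cup\{v\})-g(S)=\int_0^\infty\sum_{x\in X}
   \Bigl(\mu_{v,t}(x)-\max_{u\in S\cup\{r\}}\mu_{u,t}(x)\Bigr)^{+}dt .
\end{equation}
The right-hand side is non-negative and cannot increase as $S$ grows. Thus $g$
is monotone and submodular. It remains to estimate its marginal values.

\begin{lemma}\label{lem:marginal}
If $v$ is at distance $\delta$ from the set $S\cup\{r\}$, then
\[
 \delta/2\ \le\ g(S\cup\{v\})-g(S)\ \le\ H_n\,\delta .
\]
\end{lemma}

\begin{proof}
For $t<\delta/2$, the ball $B_t(v)$ is disjoint from $B_t(u)$ for every
$u\in S\cup\{r\}$, so the integrand of~\eqref{eq:marginal} equals $1$. This
gives the first inequality.

For the second, fix $u\in S\cup\{r\}$ with $d(u,v)=\delta$, and write
$A=B_t(u)$ and $B=B_t(v)$. Both $\mu_{u,t}$ and $\mu_{v,t}$ give mass at least
$1/|A\cup B|$ to each point of $A\cap B$. So the integrand is at most
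\[
 \sum_x\bigl(\mu_{v,t}(x)-\mu_{u,t}(x)\bigr)^+
 =1-\sum_x\min\{\mu_{u,t}(x),\mu_{v,t}(x)\}
 \le1-\frac{|A\cap B|}{|A\cup B|}
 =\frac{|A\triangle B|}{|A\cup B|}.
\]
List the points of $X$ as $x_1,\dots,x_n$ so that
$t_i=\min\{d(u,x_i),d(v,x_i)\}$ is non-decreasing. If $x_i$ lies in exactly one
of the two balls, then $t_i\le t<t_i+\delta$ by the triangle inequality. In
that case $A\cup B$ contains $x_1,\dots,x_i$, so $x_i$ contributes at most
$1/i$ to the last fraction. Its contribution to the integral is therefore at
most $\delta/i$, and summing over $i$ gives $H_n\delta$.
\end{proof}

We apply the lemma twice. First, insert the terminals of $S$ in any order, and
join each one to the nearest point among the root and the earlier terminals.
This builds a tree containing $S\cup\{r\}$, and each insertion raises $g$ by at
least half the length added. Hence $c(S)\le2g(S)$.

Second, let $T$ be an optimal Steiner tree for $S$, and insert its vertices
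starting from $r$, parents before children. The root contributes nothing, and
every other vertex raises $g$ by at most $H_n$ times the length of the edge to
its parent. By monotonicity, $g(S)\le g(V(T))\le H_n\,c(S)$.

The submodular function $f=2g$ thus satisfies $c\le f\le2H_n\,c$, which
completes the proof of Theorem~\ref{thm:st}.

\section{Submodularity Gap for Uncapacitated Facility Location}\label{sec:ufl}

Like~\cite{bblm}, we use a tree instance of the kind introduced by
Fotakis~\cite{fotakis}. Let $k\ge2$, take the complete binary tree of depth
$k$, and name its vertices by binary strings in the usual way. Edges between
depths $j$ and $j+1$ have length $k^{-j}$. The facilities are the leaves, each
with opening cost $k$. A vertex $w$ of depth $j$ holds $k^j$ potential clients,
all labelled $w$. The set $V$ of potential clients has size
$\sum_{j\le k}(2k)^j\le2(2k)^k$, and we define $V_j$ and $P_s$ as in
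Section~\ref{sec:st}.

\subsection{Estimating the bound}

To serve $P_s$, open the leaf $s$. For each $j<k$, the $k^j$ clients of depth
$j$ in $P_s$ are at distance at most $2k^{-j}$ from it, and the clients of
depth $k$ pay nothing. Hence $c(P_s)\le3k$.

Next, consider any solution for $V_j$ and any vertex $w$ of depth $j$. Either
a facility is open in the subtree of $w$, which costs $k$, or all $k^j$ clients
of $w$ cross the edge above $w$, which costs $k^j\cdot k^{-(j-1)}=k$. These
payments are disjoint for the $2^j$ choices of $w$, so $c(V_j)\ge k\,2^j$.

If $f$ is submodular and $c\le f\le\lambda c$, then Lemma~\ref{lem:halving}
with $a=k$ gives a string $s$ with
\[
 3k\lambda\ \ge\ f(P_s)\ \ge\ \frac{k(k+2)}2,
 \qquad\text{that is,}\qquad \lambda\ge\frac{k+2}6 .
\]
The largest $k$ with $2(2k)^k\le n$ is $\Theta(\log n/\log\log n)$, which
proves Theorem~\ref{thm:ufl}. Every set in the argument contains either all or
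none of the clients of a vertex. The bound therefore also holds when these
clients are requested only as a group, as they are in~\cite{bblm}.

\section{Concluding remarks}

The hard instances are as restricted as those of~\cite{bblm}: series-parallel
graphs for Steiner Tree and trees for UFL. On the positive side, the integrand
of~\eqref{eq:g} changes only when $t$ equals a distance between two points, so
the approximating function can be evaluated exactly in deterministic
polynomial time.

Theorem~\ref{thm:st} places $SG(ST)$ between about $0.24\ln n$ and
$2\ln n+2$. We do not know the right leading constant, nor whether a formula in
the style of~\eqref{eq:g} can match the bound of Theorem~\ref{thm:ufl}.

\end{document}
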